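# RES-LSH: A Residual Encoding Scheme with Optimal Indexing Cost for Approximate Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

DET-LSH (Wei, Peng, Lee and Palpanas, 2024) computes a few inner products per data point and answers a $c^2$-$k$-ANN query from about $\beta n+k$ candidates, with a stated success probability of $1/2-1/e$. We obtain ratio $c$ and success probability $1-\delta$, and we determine the indexing cost of this guarantee, including its leading constant. Let
$$I(c)=\tfrac12\ln\frac{c^4}{2c^2-1}.$$
For every dataset and every $\beta\ge 1/n$, our scheme RES-LSH uses $(1+\varepsilon)\ln(1/\beta)/I(c)+O(\ln(2k/\delta))$ inner products per point and verifies at most $\beta n+k$ points. No index built from adaptive inner-product or distance computations has a better leading constant. Linear projections of a fixed length are strictly worse, by a factor that tends to 2 as $c\to1$. When $\beta\ge n^{-\gamma}$ for a constant $\gamma>0$, the indexing time is proportional to the time spent on the inner products.

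## 1 Introduction

**Background and Problem.** A $c$-$k$-ANN query on $n$ points in $\mathbb R^d$ asks for $k$ points, the $i$-th of which is at most $c$ times as far from the query as the true $i$-th neighbor. Many indexes answer it by filtering. They compute $m$ inner products per point while indexing, and later use the results to choose about $\beta n$ candidates for verification. We say that a method has *rate* $I$ if $m=(1+o(1))\ln(1/\beta)/I$ suffices as $\beta\to0$, for fixed $k$ and fixed success probability.

**Prior Work.** The main theorem of DET-LSH [1, Theorem 2] gives ratio $c^2$ with probability $1/2-1/e$, using $L$ Gaussian projected spaces. Put
$$I_0(c)=\tfrac12\left(\ln c^2-1+c^{-2}\right).$$
For a final ratio of $c$, the parameters of [1, Lemma 3] give rate $I_0(\sqrt c)/L$. Ranking the points by distance in one Gaussian projection [4, 5] gives rate $I_0(c)$ once the tail bounds are optimized. This is the best worst-case rate we know of.

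**Limitations and Motivation.** These analyses treat each distant point separately. They do not exploit the fact that the points which survive a filter can serve as reference points for one another, and they do not show how far the rate can be raised. In addition, the success probability in [1] cannot hold uniformly in $k$ (Section 6.2).

**Our Method.** RES-LSH works in rounds. Each round spends one Gaussian projection per point and occasionally draws a pivot from the points that are still hard to tell apart. Points are encoded by their residuals after projection onto the span of the pivots. In every round, one of three things holds: the round yields almost $I(c)$ nats of evidence for a true neighbor, a random pivot is likely to shorten the residuals, or acceptable answers are already plentiful. Pivots can make such progress only a bounded number of times.

We prove the following.

- RES-LSH answers $c$-$k$-ANN queries with probability $1-\delta$ at rate $I(c)$, for all $\beta\ge1/n$ and without any assumption on the data or the search radius (Theorem 3).
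- The rate $I(c)$ is optimal, even with adaptive indexing, adaptive verification, and unlimited storage and computation (Theorem 4).
- Fixed-length linear projections cannot exceed rate $I_0(c)<I(c)$. Thus no new query strategy for the index of [1] can give the same improvement.

The results are asymptotic. The additive constants are large, and we report no experiments.

## 2 Related Work

### 2.1 Hashing-based Methods

**Few projections.** SRS [4], PM-LSH [3], DET-LSH [1] and its parallel extension PDET-LSH [2] choose candidates by distance in Gaussian projections. Anagnostopoulos, Emiris and Psarros [5] show that $O(\log(1/\beta)/(c-1)^2)$ dimensions suffice for $c$ near 1. Our Lemma 2 is their argument, extended to $k$ neighbors. We take equal-frequency breakpoints and distances to boxes from [1], and Gaussian breakpoints from iSAX [14].

**Data-dependent hashing.** Andoni and Razenshteyn [6] reduce worst-case data to random-like data by recentering dense clusters. Our pivot argument adapts that idea. Their approach gives query exponent $(2c^2-1)/c^4$ in near-linear space [7], and function inversion saves further space [8]. These works optimize time and space exponents and allow at least $n^{o(1)}$ operations per point in preprocessing. We optimize the number of inner products per point, and we do not improve their exponents.

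### 2.2 Pivots and Identification

**Pivots.** Gram–Schmidt coordinates with respect to pivots are used for distance bounds in [9], and along the paths of a tree in [10]. The quantity $D_x$ in Lemma 4 is the zenith estimate of Connor and Vadicamo [11]. Our table index combines the grid of possible queries of Indyk and Motwani [15] with iterative reweighting in the style of Welzl [16].

**Identification.** The number $I(c)$ is the mutual information of two standard Gaussians with correlation $1-c^{-2}$. Willems et al. [12] showed that mutual information is the identification capacity of a database of independent random records. Theorem 4 extends their converse to adaptive measurements, and Theorem 3 attains this capacity on worst-case data. Ingber, Courtade and Weissman [13] study a related question about bits stored per random record.

## 3 Preliminaries

### 3.1 Problem Definition

Let $\mathcal D$ consist of $n$ labelled points in $\mathbb R^d$, and let $\mathbb B(q,r)$ denote a closed ball. For a query $q$, let $o_1^*,\dots,o_k^*$ be its nearest points and let $r_i=\|o_i^*-q\|$.

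**Definition 1 ($c$-$k$-ANN).** An answer consists of distinct points $o_1,\dots,o_k\in\mathcal D$ with $\|o_i-q\|\le cr_i$ for all $i$.

**Definition 2 (Scheme).** A *measurement* returns $\langle v,o\rangle$ for a chosen vector $v$, or $\|o\|$, or $\langle o,o'\rangle$, where $o,o'\in\mathcal D$. The last kind counts twice. An *$(m,T)$-scheme* has two randomized algorithms:

1. The indexing algorithm accesses $\mathcal D$ only by adaptive measurements. On every dataset it makes at most $mn$ of them in expectation.
2. The query algorithm knows $q$ and everything seen during indexing. It *verifies* (reads in full) at most $T$ points, including those it returns.

Once norms are known, distances and inner products are interchangeable. Success probabilities refer to a fixed dataset and query. Running times are for a real RAM with Gaussian sampling and the standard functions.

Call a set *$c$-good* if, for every $i\le k$, it contains $o_i^*$ or contains $k$ points of $\mathbb B(q,cr_i)$.

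**Lemma 1.** *The $k$ points of a $c$-good set that are nearest to $q$ answer the $c$-$k$-ANN query.*

*Proof.* Fix $i$. Either the set contains all of $o_1^*,\dots,o_i^*$, or it has $k$ points within $cr_j\le cr_i$ for some $j\le i$. ∎

### 3.2 Gaussian Projections

A *Gaussian map* with $m$ rows has independent $N(0,1/m)$ entries. For such a map $G$ and $v\ne0$, the ratio $X=\|Gv\|^2/\|v\|^2$ satisfies the standard $\chi^2$ bounds
$$\Pr[X\le t]\le e^{-\frac m2(t-1-\ln t)}\quad(t<1),\qquad \Pr[X\ge t]\le e^{-\frac m2(t-1-\ln t)}\quad(t>1).\tag{1}$$

**Lemma 2 (Plain filter).** *Let $\lambda>1$ and $1\le T\le L$. Let $\mathcal S$ be a dataset of at most $L$ points, and let $G$ be an independent Gaussian map with $O_\lambda(\ln\frac{2kL}{\delta T})$ rows. With probability at least $1-\delta$, the $\lfloor T\rfloor+k$ points of $\mathcal S$ nearest to $q$ under $G$ are $\lambda$-good for $\mathcal S$.*

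*Proof.* Call a point distorted if $G$ changes its distance to $q$ by a factor greater than $\sqrt\lambda$. By (1), we can make the probability of this at most $\delta T/(2kL)$. By a union bound and Markov's inequality, with probability $1-\delta$ no $o_i^*$ is distorted and at most $T$ points are distorted. If $o_i^*$ is then not selected, every undistorted selected point lies within $\lambda r_i$. There are at least $k$ of these. ∎

## 4 The RES-LSH Method

RES-LSH has one encoding procedure and two indexes built on it. The *tree* encodes data points and serves $\beta\ge n^{-\gamma}$. The *table* encodes possible queries and serves smaller $\beta$. All constants are fixed in Section 5.2. They include a small $\theta>0$, a correlation $\alpha$ slightly below $1-c^{-2}$, and a small mass threshold $\eta$.

### 4.1 Encoding Phase

A *round* takes a linear subspace $H$ and a finitely supported measure $\mu$ of total mass at most 1. Let $\pi$ be the orthogonal projection onto $H$, and write
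$$x^\perp=x-\pi x,\qquad R_x=\|x^\perp\|,\qquad u_x=x^\perp/R_x,$$
with $u_x=0$ if $R_x=0$. The round draws a standard Gaussian vector $g$ and a Gaussian map $\Gamma:H\times\mathbb R\to\mathbb R^J$.

**Codes.** Every point $x$ has three views:
$$y_1(x)=\langle g,x\rangle,\qquad y_2(x)=\Gamma(\pi x,R_x),\qquad a_x=\langle g,u_x\rangle.$$

For each coordinate of $y_1$ and $y_2$, place a breakpoint wherever the cumulative $\mu$-mass first reaches a positive multiple of $1/M$. The *cells* are the breakpoints and the open gaps they leave. Each gap has mass at most $1/M$. The *box* of $x$ in view 1 or 2 is the product of its cells in that view.

For the third view, divide $\mathbb R$ into intervals $U_1,\dots,U_N$ of equal standard Gaussian measure. Let $j(x)$ be the index of the interval containing $a_x$, except that $j(x)=0$ if $R_x=0$. The *code* of $x$ consists of its two boxes and $j(x)$. At most $Z=(2M+1)^{J+1}(N+1)$ codes are possible.

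**Multipliers.** A *probe* $q$, supplied with an estimate $\hat R$ of $R_q$, gives each code a multiplier. Let $\mathrm{lb}_1(x)$ be the distance from $\langle g,q\rangle$ to the first box of $x$. Let $\mathrm{lb}_2(x)$ be the distance from $\Gamma(\pi q,0)$ to its second box. For $i=1,2$, set
$$f_i(x)=B\cdot\mathbf 1\big[\mu\{x':\mathrm{lb}_i(x')\le \mathrm{lb}_i(x)\}\le 1/B\big].$$
Let $b=\langle g,q^\perp\rangle/\hat R$, with $b=0$ if $\hat R=0$. Let $w_b(j)$ be the measure of $U_j$ under $N(\alpha b,1-\alpha^2)$, and let $w_b(0)=0$. Set
$$f_3(x)=\frac{w_b(j(x))}{\mu\{x':j(x')=j(x)\}+\theta/N},\qquad f=\theta+\theta f_1+\theta f_2+(1-3\theta)f_3.$$
Each $f_i$ has integral at most 1. Hence, for every outcome of the round,
$$\int f\,d\mu\le1,\qquad \theta\le f\le B+N/\theta.\tag{2}$$

**Pivots.** Finally, the round draws at most one *pivot*, choosing each point $y$ with probability $\theta\mu(y)$. The pivot is added to $H$ for the following rounds.

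Both indexes use
$$h=\left\lceil\max\left\{\frac{\ln(2/\beta)}{I(c)-13\theta},\ C_\theta\ln\frac{8k}{\delta}\right\}\right\rceil\tag{3}$$
rounds, where $C_\theta$ is the constant of Lemma 5.

### 4.2 Indexing Phase

**Algorithm 1 (Create Tree).**

1. Measure all norms. The root has point set $P=\mathcal D$ and subspace $H=\{0\}$.
2. For $t=1,\dots,h$, draw one Gaussian vector $g_t$ and measure $\langle g_t,o\rangle$ for every $o$. At each node $(P,H)$ of depth $t-1$:
   - Run a round with $g=g_t$ and $\mu$ uniform on $P$.
   - If it yields a pivot $y$, measure $\langle y,o\rangle$ for all $o\in P$.
   - Create a child for each code that occurs in $P$. The children inherit the updated subspace.
3. At every node, store an independent uniform subset of $P$ of size $\min\{|P|,s\}$, where $s=\lceil 8k/(\eta\delta)\rceil$.

These measurements determine all the views. Indeed, each point has been measured against the pivots on its path, those pivots have been measured against one another, and every pivot has been measured against $g_t$.

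For very small $\beta$, the nodes of the tree run out of points. The table avoids this by exchanging the roles: the probe is a data point, and $\mu$ is a measure on possible queries. It uses constants $\lambda>1$ and $\kappa>0$, and assumes $k/\delta\le n^\kappa$. Its rounds, and (3), use the ratio $\bar c=c/\lambda^6$ in place of $c$. Put $T_0=\beta n^{1+4\kappa}$.

**Algorithm 2 (Create Table).**

1. Draw a scaled Gaussian map $\Pi$ with $d'=O(\log n)$ rows. From now on, points and queries stand for their images under $\Pi$. The images of data points are not computed, but $\langle v,\Pi o\rangle=\langle\Pi^{\mathsf T}v,o\rangle$ is one measurement. To *resolve* a point is to learn its image with $d'$ measurements.
2. Sample each point with probability $n^{-\kappa}$ and resolve the samples. Let $\Delta(z)$ be the distance from $z$ to its $k$-th nearest sample. This function is 1-Lipschitz.
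3. Apply two Gaussian maps to every point: $G_0$, with $\lceil\kappa\ln n\rceil$ rows, and $G_1$, for the last step of Algorithm 4. Let $y_o$ be the $k$-th nearest sample to $o$ under $G_0$. Measure the distance $\hat\Delta_o$ between $o$ and $y_o$ in the original space. The *scales* of $o$ are the integer powers of $\lambda$ in $[\hat\Delta_o/C_1,\,C_1\hat\Delta_o]$. Let $n_r$ be the number of points that have scale $r$.
4. For each scale $r$, let $\mathcal Q_r$ consist of the points $z$ of the grid of side $(1-1/\lambda)r/\sqrt{d'}$ that satisfy $\lambda\bar c r<\Delta(z)\le C_1r$. Give each of them an empty list.
5. For each scale $r$ with $\mathcal Q_r\neq\emptyset$, process its $n_r$ points in an independent random order. For the current point $o$:
   - Let $\nu$ be the probability measure on $\mathcal Q_r$ proportional to $2^{|\mathrm{list}(z)|}$. Set $\Lambda(z)=1$ and $H=\mathrm{span}(y_o)$. Call $z$ *active* while $\Lambda(z)<n_r/T_0$.
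   - Run $h$ rounds with probe $o$ and $\hat R^2=\max\{0,\hat\Delta_o^2-\|\pi o-y_o\|^2\}$. In each round, $\mu$ is $\nu\Lambda$ restricted to the active points, and every active $\Lambda(z)$ is multiplied by $f(z)$. The $h$ vectors $g$ are private to $o$ but shared by all its scales. Measure $o$ against these vectors, $y_o$ and the pivots.
   - Append $o$ to the list of every $z$ that is now inactive.
   - Resolve $o$ if some pivot $z$ satisfies $\|\pi o-z\|^2+\hat R^2\le(\lambda\bar cr)^2$.

By (2), the measures $\mu$ in step 5 have mass at most 1.

### 4.3 Query Phase

**Algorithm 3 (Tree Query).**

1. Verify all pivots and all stored samples.
2. Compute the multipliers at every node, with probe $q$ and $\hat R=R_q$. Let $\Lambda(o)$ be their product along the path of $o$.
3. Verify the points of every leaf with $\Lambda\ge2/\beta$. Return the $k$ nearest verified points.

**Algorithm 4 (Table Query).**

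1. Start a shortlist with the $k$ resolved points nearest to $q$ and the $\lceil n^{3\kappa}\rceil$ points nearest to $q$ under $G_0$.
2. For each scale $r$ within a factor $C_1$ of $\Delta(q)$, round $q$ to the nearest grid point and add its list, if it has one.
3. Use $G_1$ and Lemma 2, with ratio $\lambda$ and failure probability $\delta/4$, to keep at most $\beta n+k$ points. Verify them and return the $k$ nearest in the original space.

## 5 Theoretical Analysis

### 5.1 Quality Guarantee

The conditions (P1)–(P5) on the constants are listed in Section 5.2. We first show that encoding by boxes loses little.

**Lemma 3.** *Let a view $y$ with $J$ coordinates be encoded as in Section 4.1. Let $\mathrm{lb}(x)$ be the distance from a point $y_0$ to the box of $x$. For all $t\ge0$ and $\sigma>0$,*
$$\mu\{\mathrm{lb}\le t\}\le\mu\{\|y-y_0\|\le(1+\sigma)t\}+J(2\sqrt J/\sigma+2)/M.$$

*Proof.* Call a cell wide if its length exceeds $\sigma t/\sqrt J$. Suppose $\mathrm{lb}(x)\le t$. If the box of $x$ has no wide side, its diameter is at most $\sigma t$, so $\|y(x)-y_0\|\le(1+\sigma)t$. Otherwise, some coordinate of $y(x)$ lies in a wide cell within distance $t$ of the same coordinate of $y_0$. Each coordinate has at most $2\sqrt J/\sigma+2$ such cells. They are gaps, so each has mass at most $1/M$. ∎

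Fix a probe $q$, a *target* $p$ and a radius $r\ge\|p-q\|$. Assume that in every round
$$R_q^2\le\hat R^2\le R_q^2+\xi r^2.\tag{4}$$
Define the potential
$$\Psi=\min\{R_p^2+R_q^2,\ 9W^2r^2\},$$
which cannot increase when $H$ grows. A round is *rich* if $\mu(\mathbb B(q,cr))\ge\eta$. It is *stalled* if the points whose addition to $H$ would lower $\Psi$ by more than $\zeta r^2$ have mass at least $\eta$.

**Lemma 4.** *In a round that is neither rich nor stalled, $\mathbb E\ln f(p)\ge I(c)-11\theta$.*

*Proof.* Suppose that $f_1(p)$ or $f_2(p)$ equals $B$ with probability at least $1/2$. Then, by (P1) and (P2),
$$\mathbb E\ln f(p)\ge\ln\theta+\tfrac12\ln B=I(c_0)\ge I(c)-\theta.$$
We show that this happens in the first two of three cases.

**Case 1: $\mu(\mathbb B(q,Wr))<\eta$.** This case includes $r=0$, because the round is not rich. By Chebyshev's inequality, $\mathrm{lb}_1(p)\le3r$ with probability at least $8/9$. A point $x$ outside $\mathbb B(q,Wr)$ satisfies $|\langle g,x-q\rangle|\le6r$ with probability at most $6/W$. Lemma 3, with one coordinate and $\sigma=1$, gives
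$$\mathbb E\,\mu\{\mathrm{lb}_1\le3r\}\le\eta+6/W+4/M\le1/(4B).$$
By Markov's inequality, $f_1(p)=B$ with probability at least $8/9-1/4>1/2$.

Outside Case 1 we have $r>0$. Adding any point of $\mathbb B(q,Wr)$ to $H$ would give $R_q\le Wr$ and $R_p\le2Wr$. The round is not stalled, so $\Psi\le5W^2r^2+\zeta r^2<9W^2r^2$. Consequently $R_p,R_q\le3Wr$, and adding a point $x$ lowers $\Psi$ by exactly
$$\langle p^\perp,u_x\rangle^2+\langle q^\perp,u_x\rangle^2.\tag{5}$$
Define
$$D_x^2=\|\pi x-\pi q\|^2+R_x^2+R_q^2=\|x-q\|^2+2\langle x^\perp,q^\perp\rangle.\tag{6}$$

**Case 2: Case 1 fails and $D_p<c_0r$.** Suppose that $D_x\le c_1r$ and $\|x-q\|>cr$. Then $R_x\le c_1r$, and (6) gives
$$|\langle q^\perp,u_x\rangle|>\frac{(c^2-c_1^2)r}{2c_1}\ge\sqrt\zeta\,r.$$
By (5), such points have mass less than $\eta$. The round is not rich, so $\mu\{D_x\le c_1r\}<2\eta$.

Let $v_x=(\pi x-\pi q,R_x)$ and $t^2=c_0^2r^2-R_q^2>0$. Since $\|v_x\|^2=D_x^2-R_q^2$, we have $\|v_p\|\le t$. Also, $D_x>c_1r$ implies $\|v_x\|>(c_1/c_0)t=(1+\sigma)^3t$.

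By (P3), $\mathrm{lb}_2(p)\le(1+\sigma)t$ with probability at least $11/12$. Lemma 3 gives
$$\mathbb E\,\mu\{\mathrm{lb}_2\le(1+\sigma)t\}\le2\eta+\frac1{12B}+\frac{J(2\sqrt J/\sigma+2)}M\le\frac1{4B}.$$
Hence $f_2(p)=B$ with probability at least $1/2$.

**Case 3: Case 1 fails and $D_p\ge c_0r$.** By (6) and $\alpha=1-c_0^{-2}$,
$$2\langle p^\perp,q^\perp\rangle\ge D_p^2-r^2\ge\alpha D_p^2\ge2\alpha R_pR_q.$$
Thus $\alpha':=\langle u_p,u_q\rangle\ge\alpha$. Moreover $2R_pR_q\ge(c_0^2-1)r^2$, so $R_p,R_q\ge\omega r$, where $\omega=(c_0^2-1)/(6W)$.

We first bound the denominator of $f_3(p)$. By (5) and $\sqrt\zeta\le\tau\omega$, the points with $|\langle u_x,u_p\rangle|>\tau$ have mass less than $\eta$. By (P4), every other point has $j(x)=j(p)$ with probability at most $(1+\theta)/N$. Jensen's inequality gives
$$\mathbb E\ln\big(N\mu\{x:j(x)=j(p)\}+\theta\big)\le\ln(1+2\theta+N\eta)\le3\theta.\tag{7}$$

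For the numerator, the logarithm of the density of $N(\alpha b,1-\alpha^2)$ with respect to $N(0,1)$ is
$$\ell(a,b)=-\tfrac12\ln(1-\alpha^2)+\frac{2\alpha ab-\alpha^2(a^2+b^2)}{2(1-\alpha^2)}.\tag{8}$$
Its constant term is $I(c_0)$. Given $g$, let $\tilde a$ be a standard Gaussian conditioned to lie in $U_{j(p)}$. Then $Nw_b(j(p))=\mathbb E[e^{\ell(\tilde a,b)}\mid g]$.

Put $v=R_q/\hat R$. By (4), $1-\xi/(2\omega^2)\le v\le1$. We have $\mathbb E\tilde a^2=1$, $\mathbb Eb^2\le1$ and $\mathbb E\tilde ab=v\alpha'\chi_N$, with $\chi_N$ as in (P4). Jensen's inequality now gives
$$\mathbb E\ln\big(Nw_b(j(p))\big)\ge\mathbb E\,\ell(\tilde a,b)\ge I(c_0)-\frac{\alpha^2(1-v\chi_N)}{1-\alpha^2}\ge I(c_0)-\theta.$$
Subtract (7) and use $\ln(1-3\theta)\ge-6\theta$. The result is $\mathbb E\ln f(p)\ge I(c_0)-10\theta\ge I(c)-11\theta$. ∎

A *hit* is a rich round that draws a pivot from $\mathbb B(q,cr)$.

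**Lemma 5.** *There is a constant $C_\theta$, depending only on $c$ and $\theta$, with the following property. Let $0<\delta'<1$, and run $h\ge C_\theta\ln(2/\delta')$ rounds that satisfy (4). The measure of each round may depend arbitrarily on earlier rounds. With probability at least $1-\delta'$, either there is a hit, or the product of the multipliers of $p$ is at least $e^{h(I(c)-13\theta)}$.*

*Proof.* Let $X_t=\ln f(p)$ in round $t$, and let $A=(I(c)+\ln(1/\theta))/(\theta\eta)$. Set $Y_t=X_t+A$ if round $t$ is a hit or lowers $\Psi$ by more than $\zeta r^2$. Otherwise set $Y_t=X_t$.

A rich or stalled round earns the bonus $A$ with probability at least $\theta\eta$, and $X_t\ge\ln\theta$ always holds. Together with Lemma 4, this gives $\mathbb E[Y_t\mid\text{past}]\ge I(c)-11\theta$ in every round. The $Y_t$ are bounded by (2). By Azuma's inequality, $\sum_tY_t\ge h(I(c)-12\theta)$ except with probability $e^{-\Omega(h)}$.

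If there is no hit, at most $9W^2/\zeta$ bonuses are earned. For large enough $C_\theta$, their sum is at most $\theta h$ and the failure probability is at most $\delta'$. ∎

**Theorem 1.** *Algorithm 3 answers a $c$-$k$-ANN query with probability at least $1-\delta$.*

*Proof.* Fix $i$. Apply Lemma 5 along the path of $p=o_i^*$, with $r=r_i$ and $\delta'=\delta/(4k)$. If the product is large, then $\Lambda(p)\ge2/\beta$ by (3), so $p$ is verified.

If there is a hit, consider the first rich node on the path. If it has at most $s$ points, its sample contains $p$. Otherwise, the number of its samples in $\mathbb B(q,cr_i)$ has mean at least $8k/\delta$ and variance at most its mean. By Chebyshev's inequality, this number is less than $k$ with probability at most $\delta/(2k)$.

A union bound over $i$ shows that the verified set is $c$-good with probability at least $1-\delta$. Lemma 1 applies. ∎

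For the table, we use three events.

- **E1:** $\|\Pi v\|\le\|v\|\le(1+\xi')\|\Pi v\|$ for every difference $v$ of two points of $\mathcal D\cup\{q\}$.
- **E2:** $G_0$ changes the length of every such $\Pi v$ by a factor of at most $\sqrt{C_0}$.
- **E3:** Every open or closed ball of $\mathbb R^{d'}$ with fewer than $k$ samples has at most $n^{3\kappa}$ data points.

For large $n$, each event fails with probability at most $1/n$. For E1 and E2 this follows from (1), with suitable $d'$ and $C_0$. For E3, balls cut out at most $(n+1)^{d'+1}$ subsets of $\mathcal D$, by Sauer's lemma. A subset with more than $n^{3\kappa}$ points has fewer than $k\le n^\kappa$ samples with probability at most $e^{-n^{2\kappa}/8}$.

Since $y_o\in H$, we have $R_o^2=\|o-y_o\|^2-\|\pi o-y_o\|^2$. Under E1, every scale $r$ of $o$ therefore satisfies
$$0\le\hat R^2-R_o^2\le2\xi'C_1^2r^2\le\min\{\xi,\lambda-1\}\,r^2.\tag{9}$$
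In particular, (4) holds. A pivot $z\in H$ has $\|o-z\|^2=\|\pi o-z\|^2+R_o^2$. So step 5 resolves $o$ whenever a pivot lies within $\bar cr$ of it, and only if a pivot lies within $\lambda\bar cr$.

**Theorem 2.** *If $k/\delta\le n^\kappa$ and $n$ is large enough, Algorithm 4 answers a $c$-$k$-ANN query with probability at least $1-\delta$.*

*Proof.* Condition on steps 1–4 of Algorithm 2 and assume E1–E3. We show that the shortlist is $\bar c\lambda^4$-good in $\mathbb R^{d'}$. Fix $i$, and take $o=o_i^*$ and $r_i$ in that space. There are three cases.

1. **$\Delta(q)\le\bar c\lambda^4r_i$.** The $k$ nearest resolved points are close enough.

2. **$\Delta(q)>C_0r_i$.** By E2, $G_0$ ranks $o$ before every point at distance at least $\Delta(q)$. By E3, at most $n^{3\kappa}$ points are closer than $\Delta(q)$. Hence $o$ is shortlisted.

3. **$\bar c\lambda^4r_i<\Delta(q)\le C_0r_i$.** Let $r$ be the power of $\lambda$ in $[\lambda r_i,\lambda^2r_i)$. The Lipschitz property gives $(\bar c-1)r_i\le\Delta(o)\le(C_0+1)r_i$. By E1 and E2, $\hat\Delta_o$ is within a factor $\lambda C_0$ of $\Delta(o)$. The choice of $C_1$ ensures that $r$ is a scale of $o$ and is tried by the query.

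   The rounded query $z$ satisfies $\|z-q\|\le(1-1/\lambda)r$. Thus $\|z-o\|\le r$, $\Delta(z)\le C_1r$, and
   $$\Delta(z)>\bar c\lambda^2r-(\lambda-1)r\ge\lambda\bar cr.$$
   So $z\in\mathcal Q_r$. The Gaussian vectors of $o$ are independent of the earlier steps at this scale. We may therefore apply Lemma 5 with probe $o$, target $z$ and $\delta'=\delta/(4k)$.

   If the product is large, it exceeds $1/\beta\ge n_r/T_0$. Then $z$ becomes inactive and $o$ enters its list. If there is a hit, $o$ is resolved. Then the $k$ nearest resolved points either include $o$ or all lie within $r_i$.

The final filter and the return to the original space each lose a factor $\lambda$, which gives ratio $\bar c\lambda^6=c$. The failure probability is at most $3/n+\delta/4+\delta/4\le\delta$. ∎

### 5.2 Parameter Settings

Given a ratio $c$ and $0<\theta\le\min\{1/4,\,I(c)/26\}$, choose the constants of a round in the following order.

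- **(P1)** Take $c_0\in(1,c)$ with $I(c_0)\ge I(c)-\theta$, and put $\alpha=1-c_0^{-2}$. Take $\sigma\in(0,1]$ with $c_1:=(1+\sigma)^3c_0<c$.
- **(P2)** Put $B=e^{2I(c_0)}/\theta^2$, $W=72B$ and $\omega=(c_0^2-1)/(6W)$.
- **(P3)** Using (1), take $J$ so that $\Gamma$ changes a given length by a factor greater than $1+\sigma$ with probability at most $1/(12B)$. Take an integer $M\ge12BJ(2\sqrt J/\sigma+2)$.
- **(P4)** Let $\chi_N=\frac1N\sum_j\mathbb E[a\mid a\in U_j]^2$, where $a\sim N(0,1)$. Then $\chi_N\to1$, because interval averages of the normal quantile function converge to it in $L^2$. Take $N$ with $1-\chi_N\le\theta(1-\alpha^2)/2$. By continuity, there is $\tau>0$ such that two standard Gaussians with correlation in $[-\tau,\tau]$ share an interval $U_j$ with probability at most $(1+\theta)/N$.
- **(P5)** Put
$$\eta=\min\Big\{\frac1{24B},\frac\theta N\Big\},\qquad \sqrt\zeta=\min\Big\{1,\ \tau\omega,\ \frac{c^2-c_1^2}{2c_1}\Big\},\qquad \xi=\theta(1-\alpha^2)\omega^2.$$

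For the table, first choose $\lambda$ close to 1, so that $\bar c>1$, and then a small $\kappa\le1/5$. Take $C_0=C_0(\kappa)\ge1$ as E2 requires, and put $C_1=\lambda^3C_0(C_0+1)\bar c/(\bar c-1)$. Every point then has at most $K=1+2\log_\lambda C_1$ scales. Apply (P1)–(P5) to $\bar c$ with $\theta\le\kappa/(13K)$. Finally, put $\xi'=\min\{\xi,\lambda-1\}/(2C_1^2)$, which determines $d'$.

### 5.3 Complexity Analysis

**Theorem 3 (Main theorem).** *For every $c>1$ and $\varepsilon>0$ there are $C,\gamma>0$ such that the following holds. For all $n,d$, all $1\le k\le n$, all $\beta\in[1/n,1)$ and all $\delta\in(0,1)$, there is an $(m,\beta n+k)$-scheme that answers $c$-$k$-ANN queries with probability at least $1-\delta$, where*
$$m=(1+\varepsilon)\frac{\ln(1/\beta)}{I(c)}+C\ln\frac{2k}{\delta}.$$
*Its time and space are polynomial in $n$, $d$ and $m$.*

*If $\beta\ge n^{-\gamma}$, indexing takes time $O(mnd)$, the index has $O(m(n+d))$ words, and a query takes time $O(m(n+d)+(\beta n+k)d)$. If also $k/\delta\le1/\beta$, the index has $O(n+md)$ words and a query takes time $O(\beta nd)$.*

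*Proof.* Lemma 2 with $\mathcal S=\mathcal D$ gives a scheme with $O(\ln(2k/(\beta\delta)))$ measurements per point. This is $O(\ln(2k/\delta))$ if $n$ is bounded, if $k/\delta>1/\beta$, or if $k/\delta>n^\kappa$. So we may assume that $n$ is large and that $k/\delta\le1/\beta$. For the table we may also assume $k/\delta\le n^\kappa$.

**The tree.** The expected cost per point is at most $1+(1+2\theta)h$. By (3), this is at most $m$ for small enough $\theta$ and large enough $C$.

By (2) and induction on the depth, $\sum_o\Lambda(o)\le n$. So the selected leaves contain at most $\beta n/2$ points. There are at most $2Z^h$ nodes, and $k/\delta\le1/\beta$ gives
$$2Z^h(s+1)h\le(2/\beta)^{O(1)}.$$
Choose $\gamma$ so that this is at most $\beta n/2$ whenever $\beta\ge n^{-\gamma}$ and $n$ is large. Then at most $\beta n$ points are verified.

With linear-time selection of breakpoints, a round takes time $O(d)$ per point. Each node needs $O(s+h)$ words and $O((s+h)d)$ further time, both in indexing and in a query. The stated bounds follow.

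**The table.** Let $\beta<n^{-\gamma}$. Here $h=O(\log n)$. We bound the lists first and then the number of resolved points.

Fix a scale $r$. By (2), the grid points that become inactive in any one round, or are inactive at the start, have $\nu$-mass at most $T_0/n_r$. Processing one data point therefore multiplies $\sum_z2^{|\mathrm{list}(z)|}$ by at most $1+(h+1)T_0/n_r$. So every list has length at most $\log_2|\mathcal Q_r|+2(h+1)T_0$. Every point of $\mathcal Q_r$ lies within $C_1r$ of a sample, and a volume bound gives $|\mathcal Q_r|\le ne^{O(d')}=n^{O(1)}$. The shortlist thus has $O(T_0\log n)$ points, and $G_1$ needs only $O_\lambda(\kappa\ln n)$ rows.

Assume E1 and E3, and consider the $j$-th point $o$ processed at scale $r$. All its round measures are at most $(n_r/T_0)\nu$. It is therefore resolved at this scale with probability at most
$$\frac{hn_r}{T_0}\,\nu\big(\mathbb B(o,\lambda\bar cr)\big).$$
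By E3, each $z\in\mathcal Q_r$ has at most $n^{3\kappa}$ data points within $\lambda\bar cr$. Given the earlier steps at this scale, $\nu$ is fixed and $o$ is uniform among $n_r-j+1$ points. Hence $\mathbb E\,\nu(\mathbb B(o,\lambda\bar cr))\le n^{3\kappa}/(n_r-j+1)$.

Sum over $j$ and $r$, using $\sum_rn_r\le Kn$ and $T_0\ge n^{4\kappa}$. In expectation $O(n^{1-\kappa}\log^2n)$ points are resolved, including the samples. The failure of E1 or E3 adds at most 2 to this expectation. So resolving costs $o(n)$ measurements in total.

Each point also needs $h$ projections and, in expectation, at most $\theta Kh\le\kappa h$ measurements against pivots. The cost per point is thus at most
$$(1+\kappa)h+O_\lambda(\kappa\ln n)+O(1).$$
Since $\ln n\le\ln(1/\beta)/\gamma$, this is at most $m$ when $\lambda$ is close enough to 1, $\kappa$ is then small enough, and $C$ is large enough. There are $O(n)$ scales with $n^{O(1)}$ grid points each, so time and space are polynomial. ∎

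## 6 Optimality and Comparison

### 6.1 A Matching Lower Bound

**Theorem 4.** *For every $c>1$ and $\varepsilon>0$ there is $C$ such that the following holds for $d\ge C\ln n$ and $1\le T\le n$. Every $(m,T)$-scheme that answers $c$-$k$-ANN queries with probability at least $1-\delta$ satisfies*
$$m\ge\frac{(1-\delta)\ln(n/T)-C}{(1+\varepsilon)I(c)}.$$

*Proof.* Put $I'=(1+\varepsilon)I(c)$. In this proof, choose $\alpha>1-c^{-2}$ with $I_\alpha:=-\frac12\ln(1-\alpha^2)<I'$. Let $o_1,\dots,o_n,g$ be independent standard Gaussian vectors. Under $P_0$, set $q=g$. Under $P_i$, set $q=\alpha o_i+\sqrt{1-\alpha^2}\,g$.

Under $P_i$, we have $\|q-o_i\|^2\sim2(1-\alpha)\chi^2_d$, and every other squared distance has law $2\chi_d^2$. By (1), with probability at least $1-1/n$ the only admissible first answer is $o_i$. Let $A_i$ be the event that $o_i$ is verified. Then
$$\frac1n\sum_iP_i(A_i)\ge1-\delta-\frac1n,\qquad\frac1n\sum_iP_0(A_i)\le\frac Tn.$$

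Let $V_i$ consist of all random coins, all points other than $o_i$, the norm $\|o_i\|$, and the results of the $m_i$ measurements that involve $o_i$. The pair $(V_i,q)$ determines $A_i$. Let $\mathrm{KL}_i$ be the relative entropy of its law under $P_i$ with respect to its law under $P_0$. Data processing and convexity give
$$\frac1n\sum_i\mathrm{KL}_i\ge\Big(1-\delta-\frac1n\Big)\ln\frac nT-\ln2.\tag{10}$$

Given the other points and the norm, the measurements of $o_i$ are inner products with adaptively chosen vectors. Orthonormalize these vectors to obtain $e_1,\dots,e_S$, where $S\le m_i$, and complete them to a basis as a function of $V_i$. Let $a$ and $b$ be the coordinates of $o_i$ and $q$ in this basis.

Conditionally on its norm, $o_i$ is uniform on a sphere. By rotation invariance, after each measurement its unmeasured part still has a uniform direction. Hence $a$ is a standard Gaussian vector. The basis is independent of $g$, so under $P_i$ the pairs $(a_j,b_j)$ are independent standard Gaussian pairs with correlation $\alpha$. The likelihood ratio of $(V_i,q)$ is $L_S$, where
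$$L_j=K_j\exp\sum_{t\le j}\ell(a_t,b_t).$$
Here $\ell$ is given by (8), and $K_j$ is the density of the joint law of $(\|a_{>j}\|,\|b_{>j}\|)$ with respect to the product of its marginals. We set $K_d=1$.

For $j<d$, $K_j$ is the kernel of the Gaussian noise operator on radial functions. The Laguerre polynomials diagonalize this operator, with eigenvalues $1,\alpha^2,\alpha^4,\dots$. Therefore $\mathbb E_{P_i}K_j$, which is the squared Hilbert–Schmidt norm, equals $1/(1-\alpha^4)$.

Under $P_i$, the variable $\ell(a_t,b_t)-I_\alpha$ has the law of $\frac\alpha2(Z_1^2-Z_2^2)$, for independent standard Gaussians $Z_1,Z_2$. For a small constant $u\in(0,1)$, it follows that
$$\mathbb E_{P_i}e^{u(\ell-I')}=e^{u(I_\alpha-I')}(1-u^2\alpha^2)^{-1/2}<1.$$
The two factors of $L_j$ are independent, so $Y=\sum_{j=0}^d(L_je^{-jI'})^u$ has expectation $O(1)$. Since $\ln L_S\le I'S+u^{-1}\ln Y$, Jensen's inequality gives $\mathrm{KL}_i\le I'\,\mathbb Em_i+O(1)$. Finally, $\sum_i\mathbb Em_i\le mn$, and (10) gives the claim. ∎

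**Corollary 1.** *Suppose that $\beta\to0$, $\delta\to0$, $k\le\beta n$, $\ln(k/\delta)=o(\ln(1/\beta))$ and $d/\ln n\to\infty$. Then the least indexing cost that permits $\beta n+k$ verifications is*
$$m=(1+o(1))\,\frac{2\ln(1/\beta)}{\ln\big(c^4/(2c^2-1)\big)}.$$

*Proof.* Combine Theorems 3 and 4, and let $\varepsilon\to0$. ∎

### 6.2 Comparison with Competitors

**Fixed-length projections.** Consider a scheme that measures only inner products with chosen vectors, at most $m$ for each point. The indexes of [1–4] are of this kind.

Take $q=0$ and $c'>c$. Under $P_0$, let all coordinates of all points be independent $N(0,c'^2)$. Under $P_i$, let $o_i$ be standard Gaussian instead. Inequality (10) holds as before, with the norm omitted from $V_i$. Each orthonormalized measurement of $o_i$ contributes exactly $I_0(c')$ to $\mathrm{KL}_i$. Hence
$$mI_0(c')\ge(1-\delta)\ln(n/T)-2.$$
Letting $\delta\to0$ and $c'\to c$, such schemes have rate at most $I_0(c)$.

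With $x=1-c^{-2}$, we have $I(c)-I_0(c)=\frac12(x-\ln(1+x))>0$. The ratio $I(c)/I_0(c)$ tends to 2 as $c\to1$. In that limit, the indexing cost with which these schemes reach a candidate fraction $\beta$ lets RES-LSH reach $\beta^{2-o(1)}$. The following table lists the rates; larger is better.

| Final ratio $c$ | DET-LSH bound [1] | Best fixed-length projection | RES-LSH (optimal) |
|---|---|---|---|
| 1.1 | $0.0022/L$ | 0.0085 | 0.0153 |
| 1.5 | $0.0361/L$ | 0.1277 | 0.1845 |
| 2.25 | $0.1277/L$ | 0.4097 | 0.5164 |

**Effect of $k$.** Theorem 3 has a term in $\ln k$, whereas [1, Theorem 2] has none. The proof in [1] applies an event about one near point to all $k$ neighbors at once, and the statement fails for large $k$.

To see this, fix the parameters of [1] with $\beta<1$, and let $r_{min}<1$, as that proof assumes on the following instance. Take $q=0$ and the orthogonal points $e_1,\dots,e_k,2c^2e_{k+1},\dots,2c^2e_n$. A correct answer must contain $e_1,\dots,e_k$, and the projections of distinct points are independent.

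There is a radius $r^\dagger$, independent of $k$, at which each far point enters the first range query with probability $(1+\beta)/2$. As $n\to\infty$, the search therefore stops by radius $\max\{1,cr^\dagger\}$ with probability $1-o(1)$. At that radius, each near point is missed in all $L$ spaces with a fixed probability $p_0>0$. So the success probability is at most $(1-p_0)^k+o(1)$. This concerns large $k$ and does not bear on the experiments in [1].

## 7 Conclusions

RES-LSH strengthens the guarantee of DET-LSH to ratio $c$ and success probability $1-\delta$, and its number of inner products per point is optimal to first order for every candidate budget. For $\beta<n^{-\gamma}$, we obtain this cost only with polynomial time and space, and a linear-time construction in that range remains open. We also leave open the optimal dependence on $k/\delta$.
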